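# Resparsification with Limited Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline leverage score sampling needs only $O(\log d)$-wise independent randomness. We show that resparsification, run with exact scores and one hash value per row, does not inherit this property. At fixed accuracy, Pachocki's coin-flipping algorithm, taking the oldest eligible row first, loses about half the weight of a cut on a fixed graph stream. This happens under standard polynomial hashing, even with $\Omega(d/\log^8 d)$-wise independence.

We then round the sampling probabilities to randomly shifted powers of $K$ and find a threshold $K_*\approx4.92$. Above it, independence logarithmic in the input size suffices. Below it, and also with no rounding, $\exp(\Omega(\sqrt{\log d}))$-wise independence does not.

## 1 Introduction

A $(1\pm\epsilon)$-sparsifier of an $n\times d$ matrix $\mathbf A$ is a matrix $\tilde{\mathbf A}$ of reweighted rows of $\mathbf A$ with $\|\tilde{\mathbf A}\mathbf x\|^2\in(1\pm\epsilon)\|\mathbf A\mathbf x\|^2$ for all $\mathbf x$. Sampling by leverage scores gives one with $O(\epsilon^{-2}d\log d)$ rows [SS11]. In a stream, Kelner and Levin [KL13] estimate the scores from the sample itself and resample repeatedly. This makes the sampling decisions dependent (see [CMP16]). Pachocki [P16] and Kyng, Pachocki, Peng and Sachdeva [KPPS17] used martingales to recover the offline guarantee.

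We ask how far this equivalence with offline sampling extends. Doron, Murtagh, Vadhan and Zuckerman [DMVZ20] showed that offline sampling works with $O(\log d)$-wise independence. The martingale analyses, including the recent one for online sampling of adaptive streams [GKPZZ26], use independent coins. For scalar bottom-$k$ and priority sampling, whose threshold also depends on the sample, pairwise independence already gives concentration [Th13]. We know of no earlier lower bound for resparsification beyond the offline bounds of [DMVZ20], which concern at most logarithmic independence.

We give each row one random label, such as a hash value, and compute scores exactly. All streams are fixed before the labels are drawn. There are two results.

First, a stream can make the coin-flipping sampler of [P16] evaluate a Boolean circuit on its own coins. The sampler can then be made to predict some coins and to flip only those that will lose. At fixed $\epsilon$, this defeats every $2\lceil\log d\rceil$-wise independent $\mathbb F_2$-linear generator with up to $d/\mathrm{polylog}\,d$ seed bits. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, it also defeats every efficiently computable generator with that much independence and $d^{o(1)}$ seed bits.

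Second, we determine when randomly shifted rounding repairs the sampler. With rounding to shifted powers of $K$, a small relative error in the scores can bias the weights by about
$$g(K)=\frac{2(1-1/K)}{\log K},\qquad g(1)=2,$$
times that error. If $g(K)<1$, then $O(\log(nd))$-wise independence suffices. If $g(K)>1$, a specially constructed $\exp(\Omega(\sqrt{\log d}))$-wise independent distribution causes constant error. This includes the unrounded rule of [KPPS17]. We do not know whether this last bound can be made polynomial in $d$.

Our upper bound uses two known ideas: bounding a random threshold by fixed ones, as in [Th13], and rounding with a random shift, as in Saks and Zhou [SZ99]. Our circuit simulation resembles the one for greedy maximal independent sets [C85]. Pătraşcu and Thorup [PT10] built $k$-wise independent distributions recursively to attack linear probing.

## 2 Preliminaries

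Logarithms are natural. A *graph stream* has at most $d$ vertices besides a *ground* vertex $0$. An edge $\{v,v'\}$ of weight $w$ is the row $\sqrt w(\mathbf e_v-\mathbf e_{v'})$, where $\mathbf e_0=\mathbf 0$. Its leverage score is $w$ times the effective resistance between its ends. In particular, the score is at least $w$ divided by the weighted degree of either end.

**Theorem 2.1 (Matrix Bernstein [Tr12]).** *Let $\mathbf X_i$ be independent symmetric $d\times d$ matrices with mean zero, $\|\mathbf X_i\|\le R$ and $\|\sum\mathbb E\mathbf X_i^2\|\le v$. Then*
$$\mathbf P\Big[\big\|\textstyle\sum\mathbf X_i\big\|\ge t\Big]\le 2d\exp\Big(-\frac{t^2/2}{v+Rt/3}\Big).$$

For even $k$, integrating this tail gives $\mathbb E\,\mathrm{tr}(\sum\mathbf X_i)^k\le2d^2\big(C_0(\sqrt{kv}+kR)\big)^k$ for an absolute constant $C_0$. As in [DMVZ20], this trace moment is unchanged if the $\mathbf X_i$ are only $k$-wise independent. In that case
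$$\mathbf P\Big[\big\|\textstyle\sum\mathbf X_i\big\|\ge t\Big]\le2d^2\big(C_0(\sqrt{kv}+kR)/t\big)^k.\tag{1}$$

## 3 The Sampler

Row $\mathbf a_i$ has a *label* $(u_i,\sigma_i)\in(0,1]\times[0,1)$. The labels are *$k$-wise independent* if any $k$ of them are independent and uniform.

For $K>1$, the *grid* of a label consists of the numbers $K^{j+\sigma}$ with $j\in\mathbb Z$. Let $\lfloor y\rfloor_\sigma$ be the largest grid point that is at most $y$, and let $\lfloor0\rfloor_\sigma=0$. For $K=1$, every positive number is a grid point.

> **Resample$(K,T)$.** The matrix $\tilde{\mathbf A}$ consists of the stored rows $\mathbf a_i/\sqrt{p_i}$.
>
> 1. When $\mathbf a_i$ arrives, store it with $p_i=1$.
> 2. At each checkpoint:
>    - (a) Compute $\tau_i=\mathbf a_i^\top(\tilde{\mathbf A}^\top\tilde{\mathbf A})^+\mathbf a_i$ for all stored rows.
>    - (b) For each of them, set $p_i\leftarrow\min(p_i,\lfloor T\tau_i\rfloor_{\sigma_i})$, and delete the row if $u_i>p_i$.

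For now the checkpoints are part of the stream. Section 7 treats checkpoints triggered by a full buffer.

The *coin version* has $K=2$ and all $\sigma_i=0$. It flips a row, doubling its weight or deleting it, for as long as $\tau_i/p_i<1/T$. This is the move of [P16]. The *first coin* of row $i$ is $\xi_i=1$ if $u_i\le1/2$, and $\xi_i=-1$ otherwise.

**Theorem 3.1.** *Let $d$ be large and $T\ge\log d$. Let $\xi_1,\dots,\xi_d$ be fair, $2\lceil\log d\rceil$-wise independent, and determined by a random seed of $s$ bits. Assume one of the following.*

*(a) The bits $(1-\xi_i)/2$ are $\mathbb F_2$-affine functions of the seed, and $s\le\gamma d/(T^5\log^2d)$, where $\gamma>0$ is an absolute constant.*

*(b) $\mathrm{NP}\subseteq\mathrm{P/poly}$, both $s$ and $T$ are $d^{o(1)}$, and each $\xi_i$ is computed from the seed by a circuit of size $d^{o(1)}$.*

*Then there are a graph stream and a vertex $z$, not depending on the seed, such that with probability at least $0.9$ the coin version leaves $z$ with $1/2+o(1)$ times its true weighted degree.*

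The function $g$ is decreasing. Let $K_*=4.92\ldots$ be the solution of $g(K)=1$.

**Theorem 3.2.** *Fix $1\le K<K_*$. There are $\epsilon_0,\gamma>0$ with the following property. Let $d$ be large, $k=\lfloor\exp(\gamma\sqrt{\log d})\rfloor$ and $\log d\le T\le k$. For some graph stream of at most $2d$ edges and some $k$-wise independent labels, with probability at least $1-1/d$ the output of* Resample$(K,T)$ *is not a $(1\pm\epsilon_0)$-sparsifier.*

**Theorem 3.3.** *Fix $K>K_*$. There is a constant $C$ with the following property. Let $0<\epsilon<1/2$, $nd\ge2$ and $T\ge C\epsilon^{-2}\log(nd)$, and let the labels be $\lceil C\log(nd)\rceil$-wise independent. For any fixed $n\times d$ matrix and any checkpoints, with probability at least $1-1/(nd)$,* Resample$(K,T)$ *holds a $(1\pm\epsilon)$-sparsifier of the current prefix at all times, and stores at most $2Td$ rows after each checkpoint.*

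## 4 Computing with the Coins

Flipping an edge preserves its expected weight but raises the expected resistance. We will detect this rise with an edge whose score is very close to $1/T$.

Let $T\ge4$ and $m=\lceil16T\rceil+1$, and let $r\ge T^2$ be an integer. Partition the stream positions $1,\dots,N$ into sets $I$ and $J$ with $|J|=m$. Consider a circuit of $S$ NOR gates, each with one or two distinct predecessors. Its inputs are the bits $(1-\xi_i)/2$ for $i\in I$, and it has a separate output gate $C_j$ for each $j\in J$.

Divide the next $Sr$ positions into blocks of $r$, one for each gate. Call the coins *balanced* if $\sum\xi_i\le r/(2T)$ on every block.

**Lemma 4.1.** *There is a graph stream with $O(N+Sr^2)$ vertices, including a vertex $z$ of weighted degree $m$, such that whenever the coins are balanced the coin version leaves $z$ with weighted degree*
$$m+\sum_{j\in J:\ C_j=0}\xi_j.$$

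**Proof:** *The graph.* A *cell* is a vertex with two edges to the ground: a light edge of weight $1$ and a heavy edge of weight $T-1$. Each input has one cell and each gate has $r$ cells. For each $j\in J$, a *target* vertex $t_j$ has a light edge of weight $1$ to $z$, and a heavy edge of weight $H=m(T-1)/(m-T)$ to the ground. The light edges come first in the stream, in their assigned positions.

Link every cell of a gate to every cell of its predecessors. Link $t_j$ to every cell of $C_j$. A link is a path of two edges of weight $2\eta$ through a new vertex, where $\eta>0$ is small. Reduce the heavy edge at each cell or target by $\eta$ times its number of links.

To *activate* a cell or target $v$, we add a similar path of conductance $\eta^2\lambda_v$ from $v$ to the ground. Until then $\lambda_v=0$. For small $\eta$, heavy edges and path edges always have score at least $1/2$, so they are never flipped.

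After eliminating the midpoints of the paths, the stored Gram matrix is
$$\mathbf Q=\mathbf Q_0-\eta\mathbf B+\eta^2\,\mathrm{diag}(\lambda_v),$$
where $\mathbf B$ is the adjacency matrix of the links. The matrix $\mathbf Q_0$ is block diagonal. One block contains $z$ and the targets. Each cell forms a block with entry $T+\chi$, where $\chi=0$ before its light edge is flipped and $\chi=\xi_i$ afterwards.

*The scores.* An unflipped light edge $\mathbf a$ of a cell has $\mathbf a^\top\mathbf Q_0^{-1}\mathbf a=1/T$. The same holds for the light edges at $z$ until one of them is flipped, because the rest of their block has resistance
$$\frac1H+\frac{1+1/H}{m-1}=\frac1{T-1}$$
between $t_j$ and $z$. Put $\mathbf x=\mathbf Q_0^{-1}\mathbf a$. Expanding the inverse gives
$$\mathbf a^\top\mathbf Q^{-1}\mathbf a=\frac1T+\eta^2\sum_vx_v^2\phi_v+O(\eta^3),\qquad
\phi_v=\sum_{v'\text{ linked to }v}(\mathbf Q_0^{-1})_{v'v'}-\lambda_v.\tag{2}$$
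Here $\mathbf x^\top\mathbf B\mathbf x=0$ because $\mathbf x$ is supported on one block and no link lies inside a block. There are no cross terms at second order because the links leaving a block end in distinct blocks.

Below, the coefficient of $\eta^2$ is always nonzero. There are finitely many states, so we can fix $\eta$ small enough that its sign decides whether the edge is flipped. An edge that survives one flip has score $2/(T+1)+O(\eta)>1/T$ and is never flipped again.

On activating $v$, we set $\lambda_v$ to the value that the sum defining $\phi_v$ has when no edge is flipped, plus a margin. The margin is $1$ for inputs, $T^{-3}$ for gate cells and $r/(4T^3)$ for targets. The first batch contains the graph and activates the inputs. Later batches activate the gates one by one in topological order, and the last activates all targets. A checkpoint follows each batch.

*The gates.* Before activation, gate cells and targets have $\phi_v>0$, so their edges are not flipped. The input edges are flipped at the first checkpoint.

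Define the *excess* of an input or gate as the sum of $1/(T+\chi)-1/T$ over its cells. Since
$$\frac1{T+\xi}-\frac1T=\frac{1-T\xi}{T(T^2-1)}\qquad(\xi=\pm1),$$
balanced coins give the following values.

| State | Excess |
|---|---|
| input with bit $0$ | $-1/(T(T+1))$ |
| input with bit $1$ | $1/(T(T-1))$ |
| gate with no edge flipped | $0$ |
| gate with all light edges flipped | between $r/(2T^3)$ and $2r/T^2$ |

We claim that all light edges of a gate are flipped if its value is $1$, and none otherwise. Assume this for the predecessors. Their total excess is at most $0$ if all have value $0$, and at least $2T^{-3}$ otherwise. At activation the successors are untouched, so each cell of the gate has $\phi_v$ equal to this total minus $T^{-3}$. The gate therefore computes NOR. Later flips in successor gates only increase $\phi_v$, so an unflipped gate stays unflipped. This proves the claim.

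*The targets.* At the last checkpoint, $\phi_{t_j}=-r/(4T^3)$ if $C_j=0$, and $r/(4T^3)\le\phi_{t_j}\le2r/T^2$ otherwise. For the edge $\{t_j,z\}$, symmetry and conservation of current at the ground give $x_{t_l}=-x_{t_j}/(m-1)\ne0$ for $l\ne j$. The coefficient of $\eta^2$ in (2) is thus
$$x_{t_j}^2\Big(\phi_{t_j}+\frac1{(m-1)^2}\sum_{l\ne j}\phi_{t_l}\Big).$$
The second term in parentheses has absolute value at most $r/(8T^3)$. Hence this edge is flipped exactly when $C_j=0$. ∎

**Proof of Theorem 3.1:** Let $k_0=2\lceil\log d\rceil$ and $r=\lceil40k_0T^2\rceil$. The $k_0$-th moment of a block sum is at most $(k_0r)^{k_0/2}$. So a block violates balance with probability at most $(4k_0T^2/r)^{k_0/2}\le d^{-2}$. Also, by Chebyshev's inequality, $(1/2+o(1))m$ coins of any fixed $J$ equal $-1$ with probability $1-o(1)$.

By Lemma 4.1, it suffices to find a small circuit that, with probability at least $0.97$, outputs $C_j=(1+\xi_j)/2$ for all $j\in J$.

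(a) Take $N=s+m$. Choose $s$ positions $I$ whose linear parts span those of all $N$ positions. Each bit in $J$ is then an affine function of the bits in $I$. Thus $S=O(sm)$ gates suffice, and the graph has $O(sT^5\log^2d)$ vertices. This is at most $d$ for small $\gamma$.

(b) We use Occam's razor [BEHW87]. Let $L=100(s+5)$, and split the first $N=100Lm$ positions into groups of size $m$. Draw $L$ training groups and one test group, uniformly and independently.

Fix the true seed. The probability that some seed agrees with it on the training groups but disagrees on more than $1\%$ of all groups is at most $2^se^{-L/100}<0.01$. The test group is a training group with probability at most $0.01$. So with probability at least $0.97$, the test group is new and is predicted correctly by the lexicographically first seed consistent with the training groups.

By averaging, fix groups that achieve this probability over the seed. Let $J$ be the test group and $I$ the other positions. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, a circuit of size $d^{o(1)}$ finds the first consistent seed and evaluates it on $J$. The graph has $d^{o(1)}$ vertices. ∎

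## 5 Amplifying the Error

Random shifts remove the fixed threshold used above. For Theorem 3.2 we instead let the parity of $k+1$ bits control a tiny change in conductance. We then multiply this change by about $g(K)$ at each level of a tree.

In this section $K<K_*$ is fixed, and hidden constants depend only on $K$. Put
$$\alpha=g(K)/2,\qquad\theta=1/(T-1),\qquad\zeta=k^{-8},\qquad M=k^{17}.$$
Note that $\theta\ge1/k$ and $\theta\log k=o(1)$.

A *network* is a graph containing the ground and a *root*. Its *conductance* is the effective conductance between these two vertices through its stored edges, at their current weights.

For a label $(u,\sigma)$ and $y,y'\in[1/8,1]$, define
$$Z(y,y')=\frac{\mathbf 1[u\le\lfloor y\rfloor_\sigma]}{\lfloor y\rfloor_\sigma+\theta y'}\le8K.$$
Let $Z^\downarrow[a,b]$ and $Z^\uparrow[a,b]$ be its infimum and supremum over $y,y'\in[a,b]$. For a uniform label, the law of $\lfloor y\rfloor_\sigma/y$ does not depend on $y$. Hence neither does $\bar Z=\mathbb EZ(y,y)=1-O(\theta)$.

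### One edge

Let an edge $e$ of weight $w$ join the root of a network to an outside vertex. Assume the network meets the rest of the graph only through $e$ and the ground. Let $G$ be its conductance, and call $y=w/(\theta G)$ the *nominal probability* of $e$. Let $\rho$ be the resistance from the outside vertex to the ground, avoiding $e$.

**Lemma 5.1.** *Suppose $y$ stays in $[a,b]\subseteq[1/8,1/2]$ after $e$ arrives, and let $0<h\le1/2$.*

*(i) We always have $p_e\ge\lfloor a\rfloor_\sigma$.*

*(ii) Suppose also that $w\rho\le\theta h/16$ from some time on. After $O(\log(1/h))$ further checkpoints, the conductance of $e$ in series with the network stays between $wZ^\downarrow[a,be^h]$ and $wZ^\uparrow[a,be^h]$.*

**Proof:** By the series and parallel laws,
$$1/\tau_e=1/p_e+1/x,\qquad x=\theta y+w\rho.$$
Write $q=\lfloor a\rfloor_\sigma$. We have $x\ge\theta q$. If $p_e\ge q$, then $1/\tau_e\le T/q$, so the update keeps $p_e\ge q$. This proves (i).

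In (ii) we have $x\le\theta b(1+h/2)$. Each checkpoint replaces $1/p_e$ by at least $(1/p_e+1/x)/T$. After $t$ checkpoints with $T^{-t}\le h/4$, a surviving edge therefore has
$$p_e\le\frac{b(1+h/2)}{1-T^{-t}}\le be^h<1.$$
So $p_e$ is a grid point, and it equals $\lfloor y_1\rfloor_\sigma$ for some $y_1\in[a,be^h]$. The series conductance is $w/(p_e+\theta y)=wZ(y_1,y)$. A deleted edge has $u>q$ by (i), and contributes $0=wZ(a,a)$. ∎

**Lemma 5.2.** *Let $1/8\le a_1\le b_1\le a_2\le b_2\le1$. Put $\delta=\log(a_2/b_1)$ and $\Delta=\log(b_2/a_1)$. For a uniform label, up to additive errors $O(\theta\Delta+\Delta^2)$,*
$$\mathbb EZ^\uparrow[a_1,b_2]\le\bar Z+\alpha\Delta,\qquad\mathbb EZ^\downarrow[a_1,b_2]\ge\bar Z-\alpha\Delta,$$
$$\mathbb E\max_{j=1,2}Z^\downarrow[a_j,b_j]\ge\bar Z+\alpha\delta,\qquad\mathbb E\min_{j=1,2}Z^\uparrow[a_j,b_j]\le\bar Z-\alpha\delta.$$
*In particular, $\mathbb E(Z^\uparrow[a,b]-Z^\downarrow[a,b])=O(\log(b/a))$.*

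**Proof:** First let $K=1$, so that $\alpha=1$ and $\bar Z=1/(1+\theta)$. Then $Z^\downarrow[a,b]=\bar Z\,\mathbf 1[u\le a]/b$ and $Z^\uparrow[a,b]\le\bar Z\,\mathbf 1[u\le b]/a$. The four expectations are bounded, in the required directions, by $\bar Z$ times
$$e^\Delta,\qquad e^{-\Delta},\qquad\frac{a_1}{b_1}+\frac{a_2-a_1}{b_2}=1+\delta+O(\Delta^2),\qquad e^{-\delta}.$$

Now let $K>1$. We may assume $\Delta<\log K$. Fix $\sigma$, and compare each mean over $u$ with that of $Z(a_1,a_1)$. If $(a_1,b_2]$ contains no grid point, the differences are $O(\theta\Delta)$.

With probability $\Delta/\log K$ it contains exactly one grid point, say $Kq$. We may then drop the terms $\theta y'$, at a cost of $O(\theta)$ in each conditional mean. The two possible values of $Z$ become $\mathbf 1[u\le q]/q$ and $\mathbf 1[u\le Kq]/(Kq)$. Each has mean $1$, their maximum has mean $2-1/K$, and their minimum has mean $1/K$. This gives the first two bounds.

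With probability $\delta/\log K$ the grid point lies in $(b_1,a_2]$, and the two intervals give exactly these two values. If it lies elsewhere, rounding is constant on one of the intervals. The maximum then has mean at least $1$ and the minimum has mean at most $1$. This gives the last two bounds. ∎

### Stars and switches

A *star* over a network consists of $M$ copies of it, each joined at its root to a new root by an edge of weight $w$. We stream the copies, then the $M$ edges, then $O(\log k)$ checkpoints. A copy together with its edge is a *branch*.

We draw the labels of different branches independently from one law. Within a branch, the label $\omega$ of the joining edge is uniform, and the labels of the copy are $k$-wise independent given $\omega$. Conditioning on the labels of all joining edges shows that the labels of the star are $k$-wise independent.

**Lemma 5.3.** *Give each branch a window $[a,b]\subseteq[1/8,1/2]$ by a fixed function of its labels. Except with probability $e^{-\Omega(k)}$, the following holds. If the nominal probability of every joining edge stays in its window, then from the end of its stream onward the star's conductance stays in*
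$$Mw\cdot\big[\,\mathbb EZ^\downarrow[a,be^\zeta]-\zeta,\ \mathbb EZ^\uparrow[a,be^\zeta]+\zeta\,\big],$$
*whatever is later attached between its root and the ground.*

**Proof:** Except with probability $e^{-\Omega(M)}$, at least $M/(16K)+1$ joining edges have $u\le1/(8K)$. By Lemma 5.1(i) they are never deleted, and each of their branches has conductance at least $w/2$. So once all joining edges have arrived, each has $w\rho\le32K/M\le\theta\zeta/16$. Later attachments only decrease $\rho$.

Lemma 5.1(ii) now bounds the conductance above and below by sums of $M$ independent bounded variables. Hoeffding's inequality finishes the proof, since $M\zeta^2=k$. ∎

A *switch* is a network with two $k$-wise independent label laws $\mu^+,\mu^-$ and two positive intervals $I^-<I^+$. Under $\mu^\pm$, its conductance must stay in $I^\pm$ from the end of its stream onward, whatever is later attached between its root and the ground. We allow failure probability $e^{-\Omega(k)}$ for each star it contains. Its *gap* and *span* are
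$$\delta=\log\frac{\min I^+}{\max I^-},\qquad\Delta=\log\frac{\max I^+}{\min I^-}.$$

**Lemma 5.4.** *There is a switch with $O(k^2M)$ vertices, $\delta=\Omega(k^{-6})$ and $\Delta\le2\delta=o(1)$.*

**Proof:** *The base network.* Let $U=k^4$ and $N=C_1k^2$, where $C_1$ is a large integer constant. Take $N$ vertices with unit edges to the ground, and a root with an edge of weight $U$ to the ground. Then join the root to each of the $N$ vertices by a light edge of weight $\theta/4$, and run $O(\log k)$ checkpoints. Our switch is a star over this network with $w=\theta U/4$.

By induction over checkpoints, the ground edges keep their weights. Indeed, while they do, light edges have nominal probability $1/4$. The base conductance $G$ lies in $[U,U+N]$, so the joining edge has nominal probability $U/(4G)\in[1/8,1/4]$. By Lemma 5.1(i), each ground edge then carries at least half the degree of its non-ground end. Its score is at least $1/2\ge K/T$, so it is left unchanged.

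Apply Lemma 5.1(ii) to the light edges with $h=4/U$. Using the subscript $i$ for the $i$-th light edge, we get $|G-G^*|\le R$, where
$$G^*=U+\frac\theta4\sum_iZ_i(\tfrac14,\tfrac14),\qquad R=\frac\theta4\sum_i(Z_i^\uparrow-Z_i^\downarrow)[\tfrac14,\tfrac14e^h].$$
Put $y^*=U/(4G^*)$. The joining edge has the window $[a,b]=[y^*e^{-R/U},y^*e^{R/U}]$. With fully independent labels, Lemma 5.2 gives $\mathbb ER=O(\theta N/U)$, and then
$$\mathbb E(Z^\uparrow-Z^\downarrow)[a,be^\zeta]=O(\theta N/U^2+\zeta)=O(\theta k^{-6}).\tag{3}$$

*The parity bits.* For a light edge, put $q_i=\lfloor1/4\rfloor_{\sigma_i}$ and $z_i=1/(q_i+\theta/4)\in[2,4K]$. Call it *active* if $u_i\le2q_i$. This has probability at least $1/(2K)$.

Divide $[2,4K]$ into $O(k)$ intervals of length at most $1/(k+1)$. For large $C_1$, with probability at least $1/2$ one interval contains the values $z_i$ of $k+1$ active edges. Choose such edges by a fixed rule that looks only at the shifts and at which edges are active. Call them *special*.

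Let $\mathcal F$ record all base labels, except that for special edges it records $u_i$ only modulo $q_i$. Given $\mathcal F$, the special bits $\beta_i=\mathbf 1[u_i\le q_i]$ are fair and independent. Let $f_0$ and $f_1$ be the means of $Z(y^*,y^*)$ for the joining edge, given $\mathcal F$, its label $\omega$, and even or odd $|\beta|=\sum\beta_i$. If there are no special edges, set both equal to $Z(y^*,y^*)$. Then $\mathbb E(f_0+f_1)=2\bar Z$. We claim that
$$D:=\mathbb E|f_0-f_1|=\Omega(\theta k^{-5}).\tag{4}$$

Fix an $\mathcal F$ with special edges, and let $j=\lfloor k/2\rfloor$. The sums $\sum\beta_iz_i$ with $|\beta|\le j$ are smaller by at least $1$ than those with $|\beta|>j$. So the two corresponding sets of values of $y^*$ are separated by an interval of logarithmic length $\Omega(\theta/U)$. All these values agree up to a factor $1+O(k\theta/U)$.

With probability $\Omega(\theta/U)$ over $\omega=(u,\sigma)$, the smallest grid point that is at least $u$ lies inside the separating interval. In that case
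$$Z(y^*,y^*)=\kappa\,\mathbf 1[|\beta|\le j]\,(1+O(k\theta/U)),$$
where $\kappa\ge1$ does not depend on $\beta$. The probabilities of $|\beta|\le j$ under the two parities differ by
$$2^{-k}\Big|\sum_{i\le j}(-1)^i\binom{k+1}i\Big|=2^{-k}\binom kj\ge\frac1{k+1}.$$
Thus $|f_0-f_1|=\Omega(1/k)$ on this event, which proves (4). Also $D=O(N/U)=o(1)$ by Lemma 5.2, since $y^*$ is always within a factor $1+N/U$ of $1/4$.

*The two laws.* In each branch, draw $\mathcal F$ and $\omega$ as under full independence. For $\mu^+$, draw $\beta$ uniformly with the parity that gives the larger of $f_0,f_1$. For $\mu^-$, use the other parity. Any $k$ special bits remain uniform given $\mathcal F$ and $\omega$, so the base labels are $k$-wise independent given $\omega$.

Under these laws, $Z(y^*,y^*)$ has mean $\bar Z\pm D/2$. Each branch law has density at most $2$ with respect to the independent law. So (3) still holds, and its right side is $o(D)$. Lemma 5.3 gives a switch whose gap and span are both $(1+o(1))D$. ∎

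**Lemma 5.5.** *Take a switch with gap $\delta=\Omega(k^{-6})$ and span $\Delta\le4\delta$, where $\Delta$ is below a small constant. Some star over it is a switch with*
$$\delta'=g(K)\,\delta\,(1\pm O(\theta+\Delta)),\qquad\Delta'=g(K)\,\Delta\,(1\pm O(\theta+\Delta)).$$

**Proof:** The two laws of a copy confine the nominal probability of its joining edge to two windows, with logarithmic gap $\delta$ and span $\Delta$. Choose $w$ so that the lowest endpoint is $1/4$. Multiply the upper endpoint of each window by $e^\zeta$, as Lemma 5.3 requires. This changes the gap and span by $\zeta=O(\theta\Delta)$.

For the new $\mu^+$, draw each $\omega$ and give its copy the law whose window has the larger $Z^\downarrow$. For the new $\mu^-$, give it the law whose window has the smaller $Z^\uparrow$. By Lemmas 5.2 and 5.3 we may take
$$I^+=Mw\,[\bar Z+\alpha\delta-E,\ \bar Z+\alpha\Delta+E],\qquad I^-=Mw\,[\bar Z-\alpha\Delta-E,\ \bar Z-\alpha\delta+E],$$
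with $E=O(\theta\Delta+\Delta^2)$. Taking logarithms, and using $\bar Z=1-O(\theta)$ and $2\alpha=g(K)$, proves the lemma. ∎

**Proof of Theorem 3.2:** Start with Lemma 5.4, and apply Lemma 5.5 until the span exceeds a small constant $\Delta_0$. As long as $\Delta\le4\delta$, both quantities grow by a factor of at least $(1+g(K))/2>1$ per step. So there are $L=O(\log k)$ steps, and the spans sum to $O(\Delta_0)$.

Over these steps, $\Delta/\delta$ grows by a factor of at most $\exp(O(\theta L+\Delta_0))\le2$. Hence $\Delta\le4\delta$ holds throughout, and the last switch has gap at least $\Delta_0/4$.

This switch has $O(k^2M^{L+1})=\exp(O(\log^2k))$ vertices, which is at most $d$ for small $\gamma$. It has at most two edges per vertex. Its failure probability is at most $de^{-\Omega(k)}\le1/d$.

A $(1\pm\epsilon_0)$-sparsifier has conductance within a factor $1\pm\epsilon_0$ of that of the original graph. For $\epsilon_0=\Delta_0/10$, this range misses one of $I^+$ and $I^-$. The corresponding law proves the theorem. ∎

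## 6 Damping the Error

When $g=g(K)<1$, even the worst dependence of the scores on the labels shrinks the error.

**Proof of Theorem 3.3:** Put $h=(1-g)\epsilon/2$. Let $\mathbf A_t$ consist of the first $t$ rows, and let $\ell_{i,t}$ be the leverage score of row $i$ in $\mathbf A_t$. We may ignore zero rows.

Let $W^\downarrow_{i,t}$ and $W^\uparrow_{i,t}$ be the smallest and largest values of $\mathbf 1[u_i\le p]/p$ over
$$p=\min(1,\lfloor y\rfloor_{\sigma_i}),\qquad e^{-h}T\ell_{i,t}\le y\le e^hT\ell_{i,t}.\tag{5}$$
They depend only on the label of row $i$. The range of $y$ contains a grid point with probability $2h/\log K$. If it does not, there is a single value of $p$. If it does, there are at most two, with ratio at most $K$. Averaging over $u_i$ as in Lemma 5.2 gives
$$1-gh\le\mathbb EW^\downarrow_{i,t}\le\mathbb EW^\uparrow_{i,t}\le1+gh.$$

Fix $t$, let $W_i$ denote either family, and put $\mathbf v_i=(\mathbf A_t^\top\mathbf A_t)^{+/2}\mathbf a_i$. If $T\ell_{i,t}\ge2K$, then $W_i=1$. Otherwise $W_i\ell_{i,t}\le2K/T$. So (1) applies to $(W_i-\mathbb EW_i)\mathbf v_i\mathbf v_i^\top$ with $R=2K/T$ and $v=2R$.

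Use an even moment of order $\Theta(\log(nd))$. For large $C$, with probability at least $1-1/(nd)$, all $2n$ sums have norm at most $(1-g)h/2$. Since $h\le1-g$, we have $e^{-h}\le1-(1+g)h/2$. Therefore, for every $t$,
$$e^{-h}\mathbf A_t^\top\mathbf A_t\preceq\sum_{i\le t}W^\downarrow_{i,t}\mathbf a_i\mathbf a_i^\top\preceq\sum_{i\le t}W^\uparrow_{i,t}\mathbf a_i\mathbf a_i^\top\preceq e^h\mathbf A_t^\top\mathbf A_t.\tag{6}$$

We show by induction that the stored Gram matrix stays within $e^{\pm h}$ of the true one. Appending a row preserves this. For the analysis, keep updating $\tau_i$ and $p_i$ after row $i$ is deleted. Its weight is then always $\mathbf 1[u_i\le p_i]/p_i$.

Consider a checkpoint at time $t$. True leverage scores only decrease as rows arrive, so every estimate of row $i$ made so far is at least $e^{-h}\ell_{i,t}$. The current estimate is at most $e^h\ell_{i,t}$. Hence the new $p_i$ has the form (5), and (6) completes the induction.

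After the checkpoint, every stored row has $\ell_{i,t}/p_i\ge e^{-h}/T$. These ratios sum to $\mathrm{tr}\big((\mathbf A_t^\top\mathbf A_t)^+\tilde{\mathbf A}^\top\tilde{\mathbf A}\big)\le e^hd$. So at most $e^{2h}Td\le2Td$ rows are stored. ∎

## 7 Application to Buffered Algorithms

The algorithm Streaming-Sample of [P16] uses $c=100\epsilon^{-2}\log d$. When it holds more than $20dc$ rows, it computes their scores. It then flips rows of score below $1/(4c)$, in any order, until at most $10dc$ remain. We let it take the oldest eligible row first. A row of weight $1/p$ survives a flip if $u_i\le p/2$. With independent labels these are independent fair coins, and the algorithm is correct by [P16].

**Theorem 7.1.** *Fix $\epsilon\in(0,1/2)$. Theorem 3.1 with $T=4c$ holds for this implementation of* Streaming-Sample*, on a graph stream padded with zero rows to length $O(d^2c)$.*

*In particular, let $f$ be a uniformly random polynomial of degree less than $k$ over $\mathbb F_{2^b}$, where $b=O(\log d)$ and $2^b$ exceeds the stream length. Identify field elements with $b$-bit integers, and set $u_i=(f(i)+1)/2^b$. For some constant $\gamma'>0$, all large $d$ and all $2\lceil\log d\rceil\le k\le\gamma'd/\log^8d$, there is a fixed stream on which the output fails to be a $(1\pm\epsilon)$-sparsifier with probability at least $0.9$.*

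**Proof:** The stream of Lemma 4.1 has at most $2d$ edges. Follow each batch by just enough zero rows to trigger resparsification. Zero rows are always eligible, so each resparsification ends with exactly $\lfloor10dc\rfloor$ rows. The padding is therefore independent of the labels.

At each resparsification, more than $10dc$ stored rows are younger than all the light edges. None of them is touched until no light edge is eligible. Hence the light edges are flipped exactly as in the coin version.

For polynomial hashing, the first coin is determined by the leading bit of $f(i)$. This bit is $\mathbb F_2$-linear in the $s=kb$ bits of the coefficients, and any $k$ of these bits are independent and fair. Since $T=\Theta(\log d)$, case (a) of Theorem 3.1 applies. ∎

The algorithm StreamSparsify of [KPPS17], with exact scores and one label per row, is Resample$(1,T)$ with a checkpoint whenever its buffer fills. The proofs in Section 5 allow extra checkpoints at any time, and long runs of zero rows force the required ones. So Theorem 3.2 applies to it on a padded stream. In contrast, $g(8)<0.85$. By Theorem 3.3, rounding its probabilities to randomly shifted powers of $8$, with $T=O(\epsilon^{-2}\log(nd))$, makes $O(\log(nd))$-wise independence sufficient.
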